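# A single-search scaling algorithm for the assignment and minimum mean cycle problems

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of the two time bounds of Orlin and Ahuja (1992). For integer arc costs smaller than $C$ in absolute value, a feasible assignment problem with $2n$ nodes and $m$ arcs can be solved deterministically in $O(\sqrt n\,m\log(nC))$ time. The same bound holds for finding a minimum mean cycle in a network with $n$ nodes, $m$ arcs and at least one directed cycle. The standard proofs combine two procedures in each scaling phase, such as an auction and a shortest path method. We use only one: the search of the Hungarian method, with ties broken last-in, first-out and with the price of every job reached raised by at least one unit. The minimum mean cycle algorithm calls the same procedure and needs no binary search.

*Key words:* Assignment problem, Hungarian method, minimum mean cycle, scaling.

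## 1. Introduction

The purpose of this paper is to simplify the proof of the classical scaling bounds for two network problems. In the *assignment problem* we are given a set $N_1$ of $n$ persons, a set $N_2$ of $n$ jobs, and a set $A$ of $m$ arcs from persons to jobs, with integer costs $c_{ij}$. Parallel arcs are allowed. The problem is to

$$\text{minimize}\quad c(X)=\sum_{(i,j)\in X}c_{ij} \tag{1}$$

over all *assignments*, that is, all sets $X\subseteq A$ that meet every node exactly once. We suppose that $n\ge2$ and that an assignment exists, so that $m\ge n$. Let $C=1+\max|c_{ij}|$. As usual, an arithmetic operation on integers of $O(\log(nC))$ bits counts as one step.

Several proofs of the $O(\sqrt n\,m\log(nC))$ bound are known. Gabow and Tarjan (1989) alternate a depth-first search for a maximal set of augmenting paths with a Hungarian search. Orlin and Ahuja (1992) run the auction algorithm of Bertsekas (1979) up to a threshold and then change to successive shortest paths. Goldberg and Kennedy (1997) interleave push-relabel steps with global price updates. Lahn and Raghvendra (2019, Section 2.1) let the depth-first searches adjust the dual variables, and leave the last persons to Hungarian searches. Each of these proofs must analyse two procedures and fit them together. Other routes use chains and antichains (Duan et al., 2011) or minimum cost flow methods (Goldberg et al., 2017). Almost-linear time is now attainable by far heavier techniques (van den Brand et al., 2023).

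We show that one search is enough. Take the Hungarian method (Kuhn, 1955), growing a tree from every unassigned person and keeping the candidate arcs in the buckets of Dial (1969). We make three changes:

1. Each bucket is a stack.
2. The bucket in which the first augmenting path appears is processed to its end, with at most one path taken from each tree.
3. The price of every job reached increases by at least one.

Each search then assigns at least one more person, and it also raises the dual variable of every person left unassigned. Those dual variables have sum at most $4n$, so $4\sqrt n+1$ searches complete a scaling phase. The second procedure disappears, together with its price update and its correctness proof. There is also no switching threshold, no argument about maximal sets of paths, and no decomposition of two assignments into alternating paths. We use no outside result, not even the correctness of Dijkstra's algorithm.

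The time bounds are not new, and neither is the framework. Scaling one binary digit at a time goes back to Gabow (1985), and approximate optimality and the minimum price increment to Bertsekas (1979). Lemma 1 is a form of the inequality by which Gabow and Tarjan extended the counting argument of Hopcroft and Karp (1973). We prove it by direct summation, as is common for auctions (see Assadi et al., 2021).

The closest precedent for our price rule is the depth-first iteration of Lahn and Raghvendra: a search of ours that ends in its first bucket is essentially such an iteration. For unweighted matching, Pothen and Fan (1990) use disjoint depth-first searches, and Bosek et al. (2014) guide searches by counting visits. Bertsekas (2023) combines bids with Hungarian-style price rises. What we believe to be new is that a single search with a single price update does the work of both procedures. This is the content of Lemmas 2 and 3.

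The *minimum mean cycle problem* asks for a directed cycle whose cost per arc is smallest. Karp (1978) solved it in $O(nm)$ time. Orlin and Ahuja, and later McCormick (1993), obtained $O(\sqrt n\,m\log(nC))$ for integer costs by approximate binary search. We keep the reduction of Orlin and Ahuja, but replace the search interval by the same digit-by-digit loop that we use for the assignment problem.

## 2. Prices and approximate optimality

A *partial assignment* is a set $X$ of arcs that meets every node at most once. A node not met by $X$ is *free*. If $(i,j)\in X$, then $i$ is the *holder* of $j$.

Given integer arc costs $a_{ij}$ and an integer *price* $p(j)$ for each job, define

$$u(i)=\min_{(i,j)\in A}\{a_{ij}+p(j)\},\qquad r_{ij}=a_{ij}+p(j)-u(i). \tag{2}$$

The *reduced costs* $r_{ij}$ are nonnegative integers. Exact complementary slackness would require $r_{ij}=0$ on $X$. We ask for less, and call the pair $(X,p)$ *1-optimal* if

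(C1) $r_{ij}\le1$ for every $(i,j)\in X$;

(C2) $p(j)=0$ for every free job $j$.

The following inequality will give both the accuracy and the running time of the algorithm.

**Lemma 1.** *Let $(X,p)$ be 1-optimal, let $F$ be the set of free persons, and let $Y$ be any assignment. Then*

$$a(X)+\sum_{i\in F}u(i)\le a(Y)+n.$$

**Proof.** Let $P$ be the sum of all prices. Summing $r_{ij}\ge0$ over $Y$ gives $\sum_{i\in N_1}u(i)\le a(Y)+P$. Summing (C1) over $X$ and using (C2) gives $\sum_{i\in N_1\setminus F}u(i)\ge a(X)+P-n$. Subtract the second inequality from the first. □

## 3. The assignment algorithm

The algorithm rests on a procedure *match*. Its input is a vector $a$ of nonnegative integer costs under which some assignment costs at most $3n$. Its output is a 1-optimal pair $(X,p)$ in which $X$ is an assignment. Each scaling phase brings in one more binary digit of the costs.

```
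algorithm assignment;
begin
  w_ij := (n+1)(c_ij + C) and a_ij := 0 for all arcs;
  for each binary position of w, most significant first, do
  begin
    a_ij := 2a_ij + (digit of w_ij in this position) for all arcs;
    match(a, X, p);
    a_ij := r_ij for all arcs, with r computed from a and p by (2);
  end;
  output X;
end;

procedure match(a, X, p);
begin
  X := ∅ and p := 0;
  while some person is free do
  begin
    compute the reduced costs r by (2);
    grow-forest;
    p(j) := p(j) + max{1, D − d(j)} for every job j in the forest;
    augment X along the augmenting path of every closed tree;
  end;
end;
```

We call one iteration of the while loop a *round*. Section 3.1 describes the search that supplies the forest, the labels $d$ and the number $D$. Section 3.2 bounds the number of rounds.

### 3.1. *Procedure grow-forest*

The search uses a counter $D$ and stacks $Q(0),\dots,Q(5n)$ of arcs. To *scan* a person $i$ is to set $d(i):=D$ and to push each arc $(i,j)$ onto $Q(D+r_{ij})$, omitting the arc if this index exceeds $5n$. A tree is *open* until it acquires a free job, and *closed* afterwards.

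```
procedure grow-forest;
begin
  empty the forest and all stacks, and set D := 0;
  make each free person the root of a tree, and scan it;
  loop
    while Q(D) is not empty do
    begin
      pop the top arc (i, j) of Q(D);
      if the tree of i is open and j is not in the forest then
      begin
        attach j as a child of i, and set d(j) := D;
        if j is free then close the tree
        else attach the holder of j as a child of j, and scan it;
      end;
    end;
    if some tree is closed or D = 5n then return;
    D := D + 1;
  end loop;
end;
```

The *augmenting path* of a closed tree is the tree path from its root to its free job. To augment is to give each person on this path the job that follows it. The trees are disjoint, so the result is again a partial assignment. The two ends of each path become assigned, and no node becomes free.

From now on $D$ denotes the final value of the counter. We record two facts about the procedure.

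**Observation 1.** An assigned job and its holder enter the forest together and receive the same label. If job $j$ is attached by the arc $(i,j)$, then $d(j)=d(i)+r_{ij}\le D$.

**Observation 2.** A round takes $O(m)$ time. Each arc is pushed at most once, there are $O(n)$ stacks, and each node of the forest can store its root and its parent arc.

Let $\delta(j)$ be the increase of $p(j)$ in the round. Thus $\delta(j)=\max\{1,D-d(j)\}$ if $j$ is in the forest, and $\delta(j)=0$ otherwise. In the next two lemmas, $r$ denotes the reduced costs at the start of the round.

**Lemma 2.** *Let $i$ be a person in the forest and let $(i,j)\in A$.*

(a) $r_{ij}+\delta(j)\ge D-d(i)$.

(b) *If $i$ is on none of the augmenting paths, then also $r_{ij}+\delta(j)\ge1$.*

**Proof.** (a) This is clear if $d(i)+r_{ij}\ge D$. Otherwise the arc was popped from a stack before $Q(D)$, when all trees were still open. Hence $j$ is in the forest with $d(j)\le d(i)+r_{ij}$, and the claim follows from $\delta(j)\ge D-d(j)$.

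(b) Suppose that $r_{ij}+\delta(j)=0$. Then $r_{ij}=0$, job $j$ is not in the forest, and $d(i)=D$ by (a). So the arc was pushed onto $Q(D)$, and it was later discarded because the tree of $i$ had closed. We show that $i$ is on the augmenting path of this tree.

This is clear if $i$ is the root. Otherwise the tree was open when $i$ was scanned, so it closed while $(i,j)$ lay in $Q(D)$. Every arc popped in that period lay above $(i,j)$ in the stack. By induction, each such arc leaves $i$ or a descendant of $i$. The free job that closed the tree is therefore a descendant of $i$, as required. □

Part (b) is the only place where the order of a stack matters.

**Lemma 3.** *A round preserves 1-optimality. It increases $u(i)$ by at least $\max\{1,D\}$ for every person $i$ who remains free.*

**Proof.** A free job that enters the forest is assigned in the same round, so (C2) is preserved. By (2), the round increases $u(i)$ by

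$$\gamma(i)=\min_{(i,j)\in A}\{r_{ij}+\delta(j)\}\ge0,$$

and the new reduced cost of $(i,j)$ is $r_{ij}+\delta(j)-\gamma(i)$. There are three kinds of person.

(i) *Person $i$ is outside the forest.* Then $i$ keeps its job $j$, and $\delta(j)=0$. The reduced cost of its arc does not increase.

(ii) *Person $i$ is in the forest but on no augmenting path.* Lemma 2 gives $\gamma(i)\ge\max\{1,D-d(i)\}$. If $i$ holds a job $j$, then $i$ keeps it and this lower bound equals $\delta(j)$. Again the reduced cost does not increase. If $i$ is free, then $d(i)=0$, which gives the second assertion.

(iii) *Person $i$ is on an augmenting path and receives the tree arc $(i,j)$.* By Lemma 2(a) and Observation 1, the new reduced cost is at most

$$r_{ij}+\delta(j)-(D-d(i))=\delta(j)-(D-d(j))\le1.$$

Thus (C1) is preserved. □

### 3.2. *Procedure match*

**Lemma 4.** *If the costs $a$ are nonnegative integers and some assignment costs at most $3n$, then* match *returns an assignment $X$ and prices $p$ with $(X,p)$ 1-optimal. It performs at most $4\sqrt n+1$ rounds and takes $O(\sqrt n\,m)$ time.*

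**Proof.** The initial pair is 1-optimal, and initially $u\ge0$. By Lemmas 1 and 3, the set $F$ of free persons satisfies

$$\sum_{i\in F}u(i)\le4n \tag{3}$$

after every round. A round that closed no tree would end with $D=5n$ and leave a free person with $u(i)\ge5n$, contrary to (3). So every round reduces $|F|$.

After $t$ rounds each free person has $u(i)\ge t$, and (3) gives $|F|\le4n/t$. Hence the first $\lceil2\sqrt n\,\rceil$ rounds are followed by at most $2\sqrt n$ more. Observation 2 gives the time bound. □

**Theorem 1.** *For a feasible assignment problem with integer costs, the algorithm* assignment *finds an optimum assignment in $O(\sqrt n\,m\log(nC))$ time.*

**Proof.** In the first phase every arc costs 0 or 1. In each later phase the costs are nonnegative, and every arc of the preceding assignment costs at most $2\cdot1+1=3$. Lemma 4 therefore applies in all $O(\log(nC))$ phases.

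Call two cost vectors *equivalent* if their difference has the same sum over every assignment. By (2), $r$ is equivalent to $a$. By induction, $a$ is always equivalent to the vector formed by the digits of $w$ read so far. In the last phase that vector is $w$ itself, so Lemma 1 with $F=\emptyset$ gives $w(X)\le w(Y)+n$ for every assignment $Y$. Both $w(X)$ and $w(Y)$ are multiples of $n+1$. Hence $w(X)\le w(Y)$, and so $c(X)\le c(Y)$.

Finally, a call of *match* has at most $n$ rounds, so no price exceeds $5n^2$. A phase thus at most doubles the largest cost and adds $O(n^2)$ to it, and all numbers have $O(\log(nC))$ bits. □

Feasibility need not be known in advance. If the first call of *match* has not finished within $4\sqrt n+1$ rounds, then by Lemma 4 no assignment exists.

## 4. The minimum mean cycle problem

Now let $G=(N,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs and integer costs $c_{ij}$ of either sign. Let $C=1+\max|c_{ij}|$ as before. The *mean* of a directed cycle $W$ is $c(W)/|W|$. We suppose that $G$ has a directed cycle. Isolated nodes can be ignored, so $n\le2m$.

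We use the node splitting of Orlin and Ahuja. Given nonnegative integer costs $a$ on $A$, form an assignment problem $S(a)$ with a person $i$ and a job $i'$ for each $i\in N$. It has an arc $(i,j')$ of cost $a_{ij}$ for each $(i,j)\in A$, and an *artificial* arc $(i,i')$ of cost 2 for each $i\in N$. The artificial arcs form the *uniform* assignment. Its cost is $2n$, so Lemma 4 applies to $S(a)$. The next lemma is the counterpart of their Lemma 7.

**Lemma 5.** *Let* match *return $(X,p)$ on $S(a)$.*

(a) *If $X$ is uniform, then $a_{ij}+p(j')-p(i')\ge1$ for every $(i,j)\in A$.*

(b) *Otherwise the non-artificial arcs of $X$ form disjoint directed cycles in $G$, each of mean at most 3 under $a$.*

**Proof.** By (C1), the cost plus price of a person's assigned arc exceeds that of any of its other arcs by at most 1. In case (a) this says that $2+p(i')\le a_{ij}+p(j')+1$.

In case (b), $X$ defines a permutation of $N$ in which the artificial arcs are fixed points, so the other arcs form cycles of $G$. Each of these arcs satisfies $a_{ij}+p(j')\le2+p(i')+1$. The prices cancel when we sum around a cycle. □

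In case (a) we can therefore lower the mean of every cycle by 1 and keep the costs nonnegative. The algorithm does so until case (b) occurs, and then reads the next digit.

```
algorithm minimum-mean-cycle;
begin
  w_ij := 4n²(c_ij + C) and a_ij := 0 for all arcs of G;
  for each binary position of w, most significant first, do
  begin
    a_ij := 2a_ij + (digit of w_ij in this position) for all arcs of G;
    repeat
      apply match to S(a), obtaining X and p;
      if X is uniform then
        a_ij := a_ij + p(j') − p(i') − 1 for all arcs of G;
    until X is not uniform;
    let W be a cycle formed by non-artificial arcs of X;
  end;
  output W;
end;
```

**Theorem 2.** *For a network with integer costs and at least one directed cycle, the algorithm* minimum-mean-cycle *finds a cycle of minimum mean in $O(\sqrt n\,m\log(nC))$ time.*

**Proof.** The costs $a$ remain nonnegative integers by Lemma 5(a). When the repeat loop begins, some cycle has mean at most 7 under $a$. In the first phase any cycle will do, and in later phases the preceding cycle $W$ has mean at most $2\cdot3+1$. Each uniform outcome lowers every cycle mean by exactly 1, so a phase makes at most eight calls of *match*. There are $O(\log(nC))$ phases, and Lemma 4 gives the time bound. The numbers have $O(\log(nC))$ bits, as in Theorem 1.

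By induction, the mean of a cycle under $a$ differs from its mean under the digits of $w$ read so far by an amount that is the same for all cycles. At termination, $W$ has mean at most 3 under $a$, and no cycle has negative mean. So under $w$ the mean of $W$ is within 3 of the minimum.

Under $c$, cycle means are fractions with denominators at most $n$, so unequal means differ by at least $1/n^2$. Under $w$ they differ by at least 4. Hence $W$ has minimum mean. □

## References

S. Assadi, S.C. Liu and R.E. Tarjan, "An auction algorithm for bipartite matching in streaming and massively parallel computation models," *Proceedings of the 4th Symposium on Simplicity in Algorithms* (2021) pp. 165–171.

D.P. Bertsekas, "A distributed algorithm for the assignment problem," Working Paper, Laboratory for Information and Decision Systems, MIT (Cambridge, MA, 1979).

D.P. Bertsekas, "New auction algorithms for the assignment problem and extensions," arXiv:2310.03159 (2023).

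B. Bosek, D. Leniowski, P. Sankowski and A. Zych, "Online bipartite matching in offline time," *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science* (2014).

J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science* (2023).

R. Dial, "Algorithm 360: shortest path forest with topological ordering," *Communications of the ACM* 12 (1969) 632–633.

R. Duan, S. Pettie and H.-H. Su, "Scaling algorithms for approximate and exact maximum weight matching," arXiv:1112.0790 (2011).

H.N. Gabow, "Scaling algorithms for network problems," *Journal of Computer and System Sciences* 31 (1985) 148–168.

H.N. Gabow and R.E. Tarjan, "Faster scaling algorithms for network problems," *SIAM Journal on Computing* 18 (1989) 1013–1036.

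A.V. Goldberg, S. Hed, H. Kaplan and R.E. Tarjan, "Minimum-cost flows in unit-capacity networks," *Theory of Computing Systems* 61 (2017) 987–1010.

A.V. Goldberg and R. Kennedy, "Global price updates help," *SIAM Journal on Discrete Mathematics* 10 (1997) 551–572.

J.E. Hopcroft and R.M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM Journal on Computing* 2 (1973) 225–231.

R.M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Mathematics* 23 (1978) 309–311.

H.W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly* 2 (1955) 83–97.

N. Lahn and S. Raghvendra, "A faster algorithm for minimum-cost bipartite matching in minor-free graphs," *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms* (2019); arXiv:1807.04802.

S.T. McCormick, "Approximate binary search algorithms for mean cuts and cycles," *Operations Research Letters* 14 (1993) 129–132.

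J.B. Orlin and R.K. Ahuja, "New scaling algorithms for the assignment and minimum mean cycle problems," *Mathematical Programming* 54 (1992) 41–56.

A. Pothen and C.-J. Fan, "Computing the block triangular form of a sparse matrix," *ACM Transactions on Mathematical Software* 16 (1990) 303–324.
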